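# Filter Order Independent of the Number of States for Nearly Completely Decomposable Hidden Markov Models With Small Mixing Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the cost of filtering an $n$-state hidden Markov model (HMM) whose chain leaves its current block with probability at most $\varepsilon$ per step. The blocks have bounded size and mix uniformly fast. The outputs are finite-valued with probabilities bounded below or, for blocks with entries bounded below, come from a fixed analytic family such as the Gaussian one. The number of blocks and the pattern of their coupling are arbitrary. Let $\mathcal L=\exp\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}=\varepsilon^{-o(1)}$. For any accuracy $\varepsilon^r$ and any horizon between $1/\varepsilon$ and a fixed power of it, we construct a causal filter of order $\mathcal L^{O(1)}$, independent of $n$. With high probability under the model, it tracks the full-order estimate in factored form. Its amortized cost per observation is $\mathcal L^{O(1)}(1+\varepsilon n^2)$. We also prove a matching lower bound for the horizon $1/\varepsilon$: in the worst case, the linear dimension required and the number of black-box products with the coupling matrix required are both $\mathcal L^{\Theta(1)}$.

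**Index Terms—** Aggregation, hidden Markov models, lower bounds, model reduction, nonlinear filtering, singular perturbations.

## I. INTRODUCTION

A nearly completely decomposable Markov chain moves quickly inside groups of states, called superstates, and changes superstate at a small rate $\varepsilon$. The theory of Simon and Ando [1] and Courtois [2] shows that the interaction between the $N$ superstates matters only on the slow time scale $1/\varepsilon$. When the chain is hidden, it is unclear whether this separation survives. Every observation reweights every state, and the posterior can move from one superstate to another in a few steps. The exact filter therefore applies the whole $n\times n$ transition matrix at every instant.

Dey [3] obtained $O(\varepsilon^2)$ approximations at a cost of $O(N^2)$ per step when the output law is constant on each superstate, and [4] treats smoothing. Dey and Mareels [5], whose paper is our starting point, allow any positive finite output matrix. They give an $O(\varepsilon)$ filter under boundedness and stability hypotheses on a decoupling transformation, with savings when the superstates are small. They raise the trade-off between accuracy and complexity, and they leave the analysis of continuous outputs open.

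The limit theorems of [6], [7] also replace the chain by an $N$-state aggregate. Other reductions use low-rank bounding matrices [8], exact algebraic redundancy [9], or tensor structure [10]. For superstates of bounded size, $N$ is proportional to $n$, so a dense $N$-state recursion saves only a constant factor. We know of no earlier filter for this class that has a guaranteed error and a cost per observation sublinear in $N$.

This paper shows that the separation of time scales does survive, and determines its price. We assume superstates of bounded size that mix uniformly fast, and regular outputs generated by the model (Section II). The contributions are as follows.

1) For every fixed $r$ and every horizon $1/\varepsilon\le T\le\varepsilon^{-O(1)}$, we give a filter of order $\mathcal L^{O(1)}$ whose error is at most $\varepsilon^r$ with high probability. It applies the coupling matrix $\mathcal L^{O(1)}$ times per $1/\varepsilon$ observations. If $\varepsilon=n^{-a}$, its amortized cost per observation is $n^{\max\{2-a,0\}+o(1)}$.

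2) The guarantee needs no stability hypothesis, and the superstates need not be distinguishable from the outputs. It covers Gaussian outputs when the entries of the blocks are bounded below.

3) Over the horizon $1/\varepsilon$, the bound $\mathcal L^{O(1)}$ on linear dimension and on black-box products is optimal up to the constant in the exponent. This holds already for one-state superstates and binary outputs.

Several ingredients have precedents. Separating data-dependent scalars from model-dependent vectors is the principle of spectral filtering [11]. Interpolation at adaptively chosen points comes from reduced-basis methods [12], and polynomial surrogates for log-likelihoods appear in [13]. Lemma 4.1 is a form of the analyticity argument of [14]. The main new step in the upper bound is to show that, over nearly $1/\varepsilon$ informative observations, all superstates can be interpolated from polylogarithmically many of them. These representatives can be found causally and seldom need to change.

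Section II gives the model, and Section III the form of the filter. Section IV chooses the representatives and proves the upper bound. Section V proves the lower bound, and Section VI concludes.

## II. SIGNAL MODEL

Let $X_1,X_2,\dots$ be a Markov chain on the $n=Ns$ states $(i,a)$, where $i\le N$ is the superstate and $a\le s$. Its initial law is a known row vector $\beta_1$. Its transition matrix is

$$P=D+E,\qquad D=\operatorname{diag}(D_1,\dots,D_N).$$

Here $D$ consists of the $s\times s$ diagonal blocks of $P$, and the *coupling* $E\ge0$ has row sums at most $\varepsilon$. A *jump* is a change of superstate. A *sojourn* is a maximal time interval on which the superstate is constant.

Given the chain, the outputs $Y_t$ are independent. When $X_t=x$, the output has density $g(\cdot\mid\eta_x)$ with respect to a measure $\nu$, where $\eta_x\in[0,1]^{d_0}$. Fix an integer $m\ge1$ and a constant $c>0$.

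*Assumption 2.1:* Every entry of every $D_i^m$ is at least $c$.

*Assumption 2.2:* The densities $g(\cdot\mid\eta)$, $\eta\in[0,1]^{d_0}$, are positive. For each $y$, the function $\log g(y\mid\cdot)$ extends holomorphically to the complex points within sup-distance $c$ of the cube, and is $h(y)$-Lipschitz there. For every $\eta$ in the cube, $\int e^{ch}g(\cdot\mid\eta)\,d\nu\le1/c$. If $m>1$, then also $h\le1/c$.

*Remark 1:* A fixed finite alphabet with probabilities bounded below satisfies Assumption 2.2 with bounded $h$, by the softmax parametrization. For $m=1$, the assumption also covers Gaussian and Poisson outputs with parameters in a compact nondegenerate range. A block with fewer than $s$ states can be padded by splitting a state into equal copies.

All constants depend only on $s,m,c,d_0$ unless stated otherwise. An *operation* is a real arithmetic operation, a comparison, a logarithm, or an evaluation of $g$ or $h$. Unmarked norms are the $\ell_1$ norm of a row vector and the maximum absolute row sum of a matrix.

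## III. STATE ESTIMATION THROUGH REPRESENTATIVE SUPERSTATES

Let $\mathbf G_t=\operatorname{diag}(g(Y_t\mid\eta_x))_x$. The filtered estimate is

$$\pi_t=\frac{\alpha_t}{\alpha_t\mathbf 1},\qquad \alpha_t=\beta_1\mathbf G_1P\mathbf G_2\cdots P\mathbf G_t .$$

For an interval $I=[u,t]$, let $Z_I=\alpha_t\mathbf 1/\alpha_{u-1}\mathbf 1$, with $\alpha_0\mathbf 1=1$. This is the conditional density of the outputs in $I$ given the earlier ones. It is multiplicative over adjacent intervals.

Describe a superstate by a point $\theta=(A,\eta_1,\dots,\eta_s)$ of

$$\Theta=\{\theta\in[0,1]^d:\ A\mathbf 1\le\mathbf 1,\ A^m\ge c\text{ entrywise}\},\qquad d=s^2+sd_0 .$$

Superstate $i$ has parameter $\theta_i\in\Theta$, with $A=D_i$. Put $G_t=\operatorname{diag}(g(Y_t\mid\eta_a))_{a\le s}$ and

$$K_{[u,t]}(\theta)=G_uAG_{u+1}\cdots AG_t,\qquad \ell_I(\theta)=\log \mathbf 1^{\mathsf T}K_I(\theta)\mathbf 1 .$$

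Let $\mathbf K_I$ be block diagonal with blocks $K_I(\theta_i)$. Sorting paths by their jumps gives

$$\mathbf G_uP\cdots P\mathbf G_t=\sum_{j\ge0}\ \sum_{I_0,\dots,I_j}\mathbf K_{I_0}E\mathbf K_{I_1}\cdots E\mathbf K_{I_j}, \tag{1}$$

where $I_0,\dots,I_j$ partition $[u,t]$ into consecutive nonempty intervals.

Divide time into windows of length $L$, and let $u$ be the start of the window containing $t$. We make two approximations. First, we keep only the terms $j\le k$ of (1), and call their sum $\Phi_t$. Second, we choose a set $\mathcal R$ of $R$ *representative* superstates and weights $\omega_{ij}$, and replace each $K_I(\theta_i)$ by $\sum_{j\in\mathcal R}\omega_{ij}K_I(\theta_j)$. This turns $\mathbf K_I$ into $\hat{\mathbf K}_I$ and $\Phi_t$ into $\hat\Phi_t$. The approximate filter is

$$\hat\alpha_t=\hat\beta_u\hat\Phi_t,\qquad \hat\pi_t=\frac{\hat\alpha_t}{\hat\alpha_t\mathbf 1},\qquad \hat\beta_1=\beta_1,\qquad \hat\beta_{u+L}=\hat\alpha_{u+L-1}P. \tag{2}$$

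This filter has a small realization. A *letter* is a triple $f=(j,a,b)$ with $j\in\mathcal R$ and $a,b\le s$. Let $F_f=\operatorname{diag}(\omega_{ij})_{i\le N}\otimes e_ae_b^{\mathsf T}$, so that $\hat{\mathbf K}_I=\sum_fK_I(\theta_j)_{ab}F_f$. Expanding (2) over words $w=f_0\cdots f_l$ with $0\le l\le k$ gives

$$\hat\alpha_t=\sum_wz_t(w)\,v_w,\qquad v_w=\hat\beta_uF_{f_0}EF_{f_1}\cdots EF_{f_l}. \tag{3}$$

The last interval of a partition either contains $t-1$ or equals $\{t\}$. The coefficients therefore obey

$$z_t\big(w\,(j,a,b)\big)=g(Y_t\mid\eta_{(j,b)})\Big[\sum_{b'}z_{t-1}\big(w\,(j,a,b')\big)D_j(b',b)+1_{\{a=b\}}z_{t-1}(w)\Big]. \tag{4}$$

At time $u-1$, the empty word has coefficient $1$ and all other words have coefficient $0$. From time $u$ on, the empty word has coefficient $0$.

The *order* of the filter is the number of words, $W\le(k+1)(Rs^2)^{k+1}$. Recursion (4) costs $O(W)$ per step and involves neither $E$ nor $n$. The vectors $v_w$ change only when the window or the interpolation changes. Once they and the sums $v_w\mathbf 1$ are stored, any entry of $\hat\pi_t$ costs $O(W)$ operations.

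## IV. REDUCED-ORDER FILTERS OF ARBITRARY ACCURACY

Fix a horizon $T$ and a tolerance $0<\delta\le1/2$. For a sufficiently large constant $C_0$, set

$$\lambda=C_0\log\frac T\delta,\quad \lambda_0=\log\frac{2+\varepsilon T}\delta,\quad k=\Big\lceil\sqrt{\lambda_0/\log\lambda}\Big\rceil,\quad \vartheta=\Big(\frac{\delta^2}{64(1+\varepsilon T)}\Big)^{1/k}.$$

Let $L$ be the largest power of two not exceeding $\max\{1,\min\{T,\vartheta/\varepsilon\}\}$. Then $k\le\sqrt\lambda+1$ and $2(1+\log_2L)\le\lambda$.

We first record two deterministic properties of a single superstate.

*Lemma 4.1:* There are positive constants $C_1,c_2$, independent of $C_0$, with the following properties.

a) For $\theta\in\Theta$ and adjacent intervals $I,I'$, we have $-C_1\le\ell_{I\cup I'}-\ell_I-\ell_{I'}\le0$.

b) Suppose $h(Y_t)\le\lambda$ on $I$. Let $\theta_0\in\Theta$ and $\rho=c_2/\lambda$. Then $\ell_I$ extends holomorphically to the polydisc $\|\theta-\theta_0\|_\infty\le\rho$. There, $|\ell_I(\theta)-\ell_I(\theta_0)|\le|I|$, and the entries of $K_Ie^{-\ell_I}$ have modulus at most $C_1$.

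*Proof:* Let $I$ start at $u$, let $A$ be the matrix of $\theta_0$, and put $x_t=\mathbf 1^{\mathsf T}K_{[u,t]}(\theta_0)$. For some constant $c_1\in(0,1]$:

- (F1) The entries of a product $\Psi=AGA\cdots GA$ with $m$ factors $A$ are within a factor $1/c_1$ of one another.
- (F2) Every entry of $x_tA$ lies between $c_1x_t\mathbf 1$ and $x_t\mathbf 1$.

For $m=1$, both are immediate. For $m>1$, scale each $G$ so that its diagonal lies in $[e^{-1/c},1]$. Then $e^{-m/c}A^m\le\Psi\le A^m$. This gives (F1), and it gives (F2) when $[u,t]$ has at least $m$ points. For shorter intervals, (F2) holds because $A^m\ge c$ forces each column sum of $A$ to be at least $c$. Part a) follows from (F2).

For b), put $\chi=c_1/8$. Fix indices $a,b$ and a complex $\zeta$ with $|\zeta|\le\chi/4$. Let $r_t$ be the column vector of entrywise ratios of $(\mathbf 1+\zeta e_a)^{\mathsf T}K_{[u,t]}(\theta)$ to $x_t$. Then

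$$r_t=(Q_t+B_t)r_{t-1},\qquad Q_t(j,i)=\frac{x_{t-1}(i)A_{ij}}{(x_{t-1}A)(j)} .$$

The matrix $Q_t$ is stochastic, and $\|B_t\|=O(c_2)$ by (F2) and the Lipschitz bound. By (F1), all rows of a product of $m$ consecutive $Q_t$ dominate $c_1$ times a common probability vector. Such a product shrinks $\operatorname{diam}\psi=\max_{i,j}|\psi_i-\psi_j|$ by the factor $1-c_1$.

We claim that at the times $u,u+m,\dots$ we can write $r_t=z(\mathbf 1+\psi)$ with $z\ne0$, $\psi_1=0$ and $\operatorname{diam}\psi\le\chi$. For small $c_2$, this holds at time $u$. Suppose it holds at time $t$. During the next $m$ steps the vector equals $z(\mathbf 1+Q\psi+\psi')$, where $Q$ is the product of the intervening stochastic matrices. For small $c_2$ we have $\|\psi'\|_\infty\le c_1\chi/8$. Its entries thus stay within $|z|/7$ of $z$. After $m$ steps, division by the first entry leaves a diameter of at most

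$$\frac{(1-c_1)\chi+c_1\chi/4}{1-c_1/4}\le\chi .$$

This proves the claim.

Take $\zeta=0$. The ratio $\mathbf 1^{\mathsf T}K_{[u,t]}(\theta)\mathbf 1/x_t\mathbf 1$ is an average of the entries of $r_t$. At each step it is therefore multiplied by a number within $1/3$ of $1$. Summing principal logarithms gives the extension and its bound.

For general $\zeta$, the number $(\mathbf 1+\zeta e_a)^{\mathsf T}K_I(\theta)(\mathbf 1+\zeta e_b)$ is $z$ times a sum of terms with positive real part. This polynomial in $\zeta$, of degree at most two, thus has no zero in $|\zeta|\le\chi/4$. Comparing its quadratic and constant coefficients gives $|K_I(\theta)_{ab}|\le(4/\chi)^2|\mathbf 1^{\mathsf T}K_I(\theta)\mathbf 1|$. ∎

Define the *deficit* $V_I(\theta)=\max_\Theta\ell_I-\ell_I(\theta)$. The next lemma shows that, within a sojourn, the deficit is roughly determined by the length of the interval. No identifiability is needed.

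*Lemma 4.2:* With probability at least $1-\delta/4$, the following hold for all $\theta\in\Theta$ and all intervals in $[1,T]$.

a) $h(Y_t)\le\lambda$ for all $t\le T$.

b) $\ell_I(\theta)\le\log Z_I+\lambda$.

c) Let $H\in\{2\lambda^3,2\lambda^6\}$, and let $I,I'$ have equal length and lie in one sojourn. Then $V_I(\theta)\le H$ implies $V_{I'}(\theta)\le C_2\lambda^2H$, where $C_2$ is independent of $C_0$.

*Proof:* We bound the failure probability by $(T\lambda)^{O(1)}e^{-\Omega(\lambda)}$, which suffices for large $C_0$.

Part a) follows from Assumption 2.2. Fix a $(\rho/T)$-net of $\Theta$ with $(T\lambda)^{O(1)}$ points. Under a), Lemma 4.1 and the Schwarz lemma show that passing to a nearest net point changes each $\ell_I$ by at most $1$. For fixed $\theta$,

$$\mathbb E\big[e^{\ell_I(\theta)}/Z_I\big]=\mathbf 1^{\mathsf T}A^{|I|-1}\mathbf 1\le s.$$

Markov's inequality on the net gives b).

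For c), fix a starting time and condition on the state there, in superstate $i$. Until the next jump, the process can be coupled with an $s$-state HMM $\theta^*\in\Theta$. Its matrix is $D_i$ with the missing row mass added to the diagonal. By a union bound over starting times, it suffices to treat this HMM.

Put $\Delta_I=\ell_I(\theta^*)-\ell_I(\theta)$. Parts a) and b) apply to the HMM $\theta^*$, for which $Z_I\le e^{\ell_I(\theta^*)}$. We may therefore assume

$$\Delta_I\ge-\lambda,\qquad \Delta_{\{t\}}\le\lambda,\qquad \Delta_I\le V_I\le\Delta_I+\lambda .$$

By Lemma 4.1, $\Delta$ is additive over adjacent intervals up to an error $C_1$.

Fix a net point $\theta$. Call an interval $J$ a *drop* if $\Delta_J\ge5H$. If $I$ contains a drop, then $\Delta_I\ge5H-2\lambda-2C_1>H+1$. If $I'$ contains at most $j$ disjoint drops, cut it greedily from the left into shortest drops and a remainder. Each piece has $\Delta\le5H+\lambda+C_1$, so $\Delta_{I'}\le7(j+1)H$.

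It remains to show that, except with probability $e^{-\Omega(\lambda)}$, either $I$ contains a drop or $I'$ contains only $O(\lambda^2)$ disjoint drops. Let $b=\lceil\lambda\rceil$. If $|I|\le2mb$, the second alternative is automatic. Otherwise put $l=\lfloor|I|/b\rfloor-m$. Let $p$ be the maximum, over initial hidden states, of the probability that a run of $l$ outputs contains a drop.

*Case $p\ge1/2$.* The interval $I$ contains $b$ disjoint pieces of length $m+l$. In each piece, whatever the past, the maximizing state is reached after $m$ steps with probability at least $c$. So $I$ has no drop with probability at most $(1-c/2)^b$.

*Case $p<1/2$.* By the strong Markov property, a stretch of length at most $l$ contains $b$ disjoint drops with probability at most $2^{-b}$. Partition $I'$ into $O(b)$ such stretches. In a disjoint family, at most one drop crosses each boundary. So $I'$ has $O(b^2)$ disjoint drops, except with probability $O(b2^{-b})$.

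A union bound over the net, $H$, $I$ and $I'$ completes the proof. ∎

To choose the representatives we use three published results.

- (R1) For fixed $d$, solvability of a bounded number of polynomial inequalities of degree at most $p$ in $d$ real variables can be decided in $p^{O(1)}$ operations [15].
- (R2) For fixed $d$, any $j$ polynomial inequalities of degree at most $p$ realize $O((jp)^d)$ patterns of truth values [16].
- (R3) Among $N$ vectors in $\mathbb R^M$ there are at most $M$ such that each of the $N$ vectors is a combination of them with coefficients in $[-2,2]$. They and the coefficients can be found in $NM^{O(1)}$ operations [17].

Partition $[0,1]^d$ into $O(\lambda^d)$ equal cubes of side at most $\rho/4$, and keep those that meet $\Theta$. Lemma 4.1 applies on the polydisc centered at each such cube with radius equal to its side. By Cauchy's estimate, a holomorphic function bounded by $B$ on this polydisc satisfies, on the cube,

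$$|\text{function}-\text{Taylor polynomial of degree }p|\le B2^{-p}. \tag{5}$$

For a dyadic subinterval $I$ of a window, let $p_I$ interpolate $\ell_I$ on each cube, at a tensor Chebyshev grid of degree $\lceil\lambda\rceil$ in each variable. The Lebesgue constant is $O(\log^d\lambda)$. So (5) gives $|p_I-\ell_I|\le1$ whenever $h\le\lambda$ on $I$. Let $\mu_I$ be within $1$ of $\sup_\Theta p_I$, and define

$$S_I(H)=\{\theta\in\Theta:\ p_I(\theta)\ge\mu_I-H\}.$$

Note that $|\mu_I-p_I-V_I|\le3$.

Computing $p_I$ and $\mu_I$ costs $\lambda^{O(1)}$ operations. The grid values of $K_I$ come from the two halves of $I$, by $K_{I'\cup I''}=K_{I'}AK_{I''}$. The oscillation of $\ell_I$ on $\Theta$ is $O(T\lambda)$ by Lemma 4.1 a), so $\mu_I$ is found by bisection with (R1). Inclusions between the sets $S_I(H)$ are also decided by (R1), cube by cube.

**The algorithm.** Start each window with an empty list $\mathcal S$. At each time $t$, do the following, halting if $h(Y_t)>\lambda$ or if $|\mathcal S|$ exceeds $\lambda^2$.

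Step 1) For each dyadic $I$ ending at $t$, test whether some $S\in\mathcal S$ satisfies
$$S_I(\lambda^3)\subseteq S\subseteq S_I(\lambda^9). \tag{6}$$
If none does, add $S_I(\lambda^6)$ to $\mathcal S$.

Step 2) If $\mathcal S$ is unchanged, advance (4) by one step.

Step 3) Otherwise *refresh*. The cubes and the sets in $\mathcal S$ cut $\Theta$ into *cells*. In each cell, apply (R3) to the vectors of monomials of degree at most $\lambda^{25}$, evaluated at the $\theta_i$ in that cell. This gives $\mathcal R$ and the weights, with $\omega_{ij}=0$ across cells. Recompute the $v_w$, and rerun (4) on the stored outputs of the window.

By (R2), $R=\lambda^{O(1)}$. On each cell, the interpolation is exact for polynomials of degree at most $\lambda^{25}$. Steps 1 and 2 never scan the $N$ superstates.

*Lemma 4.3:* Suppose that the algorithm has not halted by time $t$ and that Lemma 4.2 b) holds. Then, with the weights in force at time $t$, every interval $I\subseteq[u,t]$ satisfies

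$$\|\mathbf K_I-\hat{\mathbf K}_I\|\le e^{-\lambda^3/2}Z_I .$$

Moreover, $\|\Phi_t-\hat\Phi_t\|\le e^{-\lambda^2}Z_{[u,t]}$.

*Proof:* Split $I$ into at most $\lambda$ dyadic intervals $I_j$, and put $\mu=\sum_j\mu_{I_j}$. Then $\mu\le\log Z_I+\lambda(\lambda+2)$. Each $I_j$ has a set $S_j\in\mathcal S$ satisfying (6). We show that on each cell, $K_I$ is entrywise within $e^{\mu+2\lambda-\lambda^3}$ of a polynomial of degree at most $\lambda^{25}$.

Suppose first that the cell lies outside some $S_j$. Then $\ell_I\le\sum_j\ell_{I_j}\le\mu+2\lambda-\lambda^3$ on the cell, and the zero polynomial works.

Otherwise the cell lies in every $S_{I_j}(\lambda^9)$. By Lemma 4.1, the function $x=\ell_I-\mu$ satisfies $|x|\le\lambda^{11}$ on the cell, and $|x|\le\lambda^{11}+2T$ on the polydisc of its cube. Write

$$K_I=e^\mu\, e^x\,(K_Ie^{-\ell_I}).$$

Replace $x$, the matrix $K_Ie^{-\ell_I}$, and the exponential function by their Taylor polynomials of degree $p=\lceil\lambda^{12}\rceil$. By (5) and the remainder of the exponential series, the error on the cell is at most $e^{\mu+O(\lambda^{11})}2^{-p}$. The resulting degree is at most $p^2+p\le\lambda^{25}$.

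Since the interpolation reproduces the polynomial,

$$\|\mathbf K_I-\hat{\mathbf K}_I\|\le s(1+2R)e^{\mu+2\lambda-\lambda^3}\le e^{-\lambda^3/2}Z_I .$$

Both $\mathbf K_I$ and $\hat{\mathbf K}_I$ have norm at most $2e^\lambda Z_I$, and $\Phi_t$ has at most $T^k$ terms. Replacing one factor at a time gives

$$\|\Phi_t-\hat\Phi_t\|\le T^k(k+1)(2e^\lambda)^ke^{-\lambda^3/2}Z_{[u,t]}\le e^{-\lambda^2}Z_{[u,t]} .\qquad∎$$

We can now prove the main result.

**Theorem 1:** Under Assumptions 2.1 and 2.2, there is a constant $C=C(s,m,c,d_0)$ such that, with

$$\Gamma=\lambda^C\exp\big(C\sqrt{\lambda_0\log\lambda}\big),$$

the deterministic causal algorithm above has the following properties.

1) With probability at least $1-\delta$ over outputs generated by the model, it does not halt, and for all $t\le T$,
$$\|\hat\pi_t-\pi_t\|\le\delta,\qquad|\log\hat\alpha_t\mathbf 1-\log Z_{[1,t]}|\le\delta .$$

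2) Its order is at most $\Gamma$. The current estimate for any given state or superstate can be read in $\Gamma$ operations. All the $\hat\pi_t$ lie in a data-dependent subspace of dimension at most $\Gamma(1+\varepsilon T)$.

3) It uses at most $\Gamma(1+\varepsilon T)$ products $v\mapsto vE$, and at most $\Gamma\big(T+(1+\varepsilon T)n\big)$ other operations.

If $T$ and $1/\delta$ are bounded by fixed powers of $1/\varepsilon$, then $\Gamma=\mathcal L^{O(1)}$ as $\varepsilon\to0$.

*Proof:* Let $\mathcal B$ be the event that some window contains more than $k$ jumps. It is empty if $L=1$. Otherwise

$$\mathbb P(\mathcal B)\le(2T/L)(\varepsilon L)^{k+1}\le2\varepsilon T\vartheta^k\le\delta^2/32 .$$

*No halting.* Suppose that the conclusions of Lemma 4.2 hold and $\mathcal B$ does not occur. For dyadic $I,I'$ of equal length in one sojourn, part c) gives

$$S_I(\lambda^3)\subseteq S_{I'}(\lambda^6)\subseteq S_I(\lambda^9).$$

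Fix a window and a dyadic length. Each of the at most $k+1$ sojourns causes at most one addition to $\mathcal S$. At most $k$ other intervals of that length contain a jump. Hence $|\mathcal S|\le(2k+1)(1+\log_2L)\le\lambda^2$.

*Truncation error.* Let $\bar\alpha_t$ be defined by (2) with $\Phi$ in place of $\hat\Phi$. It omits only paths in $\mathcal B$, so

$$\|\alpha_t-\bar\alpha_t\|/Z_{[1,t]}\le\mathbb P(\mathcal B\mid Y_1,\dots,Y_t).$$

By Doob's inequality, this is at most $\delta/8$ for all $t$, except with probability $\delta/4$.

*Interpolation error.* Put $e_t=\hat\beta_u(\hat\Phi_t-\Phi_t)$, and put $e_t=0$ after a halt. This vector depends only on $Y_1,\dots,Y_t$. The truncated propagators are nonnegative and entrywise below the exact ones. Telescoping over the window ends $v<t$ therefore gives

$$\frac{\|\hat\alpha_t-\bar\alpha_t\|}{Z_{[1,t]}}\le\frac{\|e_t\|}{Z_{[1,t]}}+\sum_vM_{v,t},\qquad M_{v,t}=\frac{|e_v|\,P\mathbf G_{v+1}\cdots P\mathbf G_t\mathbf 1}{Z_{[1,t]}}, \tag{7}$$

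where $|e_v|$ is taken entrywise. For each $v$, the process $(M_{v,t})_{t\ge v}$ is a nonnegative martingale. Except with probability $Te^{-\lambda}\le\delta/4$, we thus have $M_{v,t}\le e^\lambda\|e_v\|/Z_{[1,v]}$ for all $v$ and $t$.

Now induct over windows, with the hypothesis $\|\hat\beta_u\|\le2Z_{[1,u-1]}$. Lemma 4.3 gives $\|e_t\|\le2e^{-\lambda^2}Z_{[1,t]}$. So (7) is at most $2Te^{\lambda-\lambda^2}\le\delta/8$, which also gives the hypothesis for the next window.

Altogether $\|\hat\alpha_t-\alpha_t\|\le\delta Z_{[1,t]}/4$ for all $t$, with total failure probability below $\delta$. Normalizing proves 1).

*Cost.* There are at most $2T/L\le4(1+\varepsilon T/\vartheta)$ windows, each with at most $\lambda^2$ refreshes. A refresh takes at most $W$ products with $E$ and $\lambda^{O(1)}N+O(W(n+L))$ other operations. Closing a window takes one product and $O(Wn)$ operations. Steps 1 and 2 take $\lambda^{O(1)}+O(W)$ operations per instant. Finally, $W\le\lambda^{O(k)}$ and $\log(1/\vartheta)=O(\lambda_0/k)$. The choice of $k$, together with (3), gives 2) and 3). ∎

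When the exact filter forgets its initial condition, the horizon can be removed.

*Corollary 1:* Suppose also that $N\ge2$, that the chain is stationary, and that all entries of $P$ are at least $\sigma>0$. Let $\tau=\lceil\sigma^{-1}\log(2/\delta)\rceil$, and evaluate $\Gamma$ at $T=2\tau$. There is a causal filter with amortized cost $O(\Gamma(1+\varepsilon n^2))$ such that $\mathbb P(\|\hat\pi_t-\pi_t\|\le2\delta)\ge1-\delta$ for every $t\ge1$.

*Proof:* Every $\tau$ steps, start a copy of the algorithm from the stationary law and run it for $2\tau$ steps. Report the oldest running copy. By stationarity, Theorem 1 applies to each copy. Exact filters with different initial laws differ by at most $2(1-\sigma)^\tau\le\delta$ after $\tau$ steps [18, Sec. 4.3]. The cost bound follows from $\tau\ge1/\sigma\ge1/\varepsilon$. ∎

**TABLE I.** Operations per observation for bounded blocks and dense coupling.

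| Filter | Stated error | Operations |
|---|---|---|
| Exact recursion | $0$ | $O(n^2)$ |
| [3], outputs constant on superstates | $O(\varepsilon^2)$ | $O(N^2)$ |
| [5], under its additional hypotheses | $O(\varepsilon)$ | $O(N^2)$ |
| Theorem 1, $1/\varepsilon\le T\le\varepsilon^{-O(1)}$ | $\varepsilon^r$, with probability $\ge1-\varepsilon^r$ | $\mathcal L^{O(1)}(1+\varepsilon n^2)$, amortized |

## V. A MATCHING LOWER BOUND

The factor $\mathcal L$ arose from balancing the length of a window against the number of words. We now show that it is intrinsic.

**Theorem 2:** For each $r>0$ there is $c_r>0$ such that the following holds for all sufficiently small $\varepsilon$. Let $T=\lfloor1/\varepsilon\rfloor$. Consider models with $s=1$ and binary outputs whose probabilities lie in $[1/4,3/4]$.

a) For some such model, with probability at least $1/3$, every linear subspace within distance $\varepsilon^r$ of each of $\pi_1,\dots,\pi_T$ has dimension at least $\mathcal L^{c_r}$. The subspace may depend on all the outputs.

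b) Suppose an algorithm, possibly randomized and noncausal, accesses $E$ only through products $vE$ and $Ev$. Suppose that on every such model it determines all of $\pi_1,\dots,\pi_T$ within $\varepsilon^r$ with probability at least $3/4$. Then it uses at least $\mathcal L^{c_r}$ products in the worst case.

The notation below is local to this section, and $|\cdot|$ is the Euclidean norm. Let $a>0$ be a small constant depending on $r$. Let $q$ be the largest integer for which $k=q^5$ satisfies $k^2\log k\le a\log(1/\varepsilon)$. Put

$$M=\lfloor q^{k/5}\rfloor,\qquad \tau=\Big\lfloor\frac T{2Mk^6}\Big\rfloor,\qquad J=k^6\tau,\qquad b=\sqrt{q^3/\tau}.$$

For small $\varepsilon$ we have $M=\mathcal L^{\Theta(\sqrt a)}$, $b=T^{-1/2+o(1)}$ and $\log T\le k^3$.

Choose $M$ words $w\in\{1,\dots,q\}^k$, all ending in $1$, with the following property.

- (S) For two different words $w,w'$, there is no set $S$ of at least $k/2$ positions with a nondecreasing map $\iota:S\to\{1,\dots,k\}$ such that $w_l=w'_{\iota(l)}$ on $S$.

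Independent uniform words violate (S) with probability at most $M^2\,2^k4^kq^{1-k/2}<1$, so such words exist.

**The model.** A state with *bias* $\beta$ emits $\pm1$ with probabilities $(1\pm\beta)/2$. The states are:

- a starting state and an absorbing state, both with bias $0$;
- a state $(w,l)$ with bias $bw_l$, for each word $w$ and $1\le l<k$;
- two terminal states $(w,\pm)$ with bias $b$, for each word $w$.

Every nonabsorbing state is left with probability $\varepsilon$ per step. The starting state leads to a uniformly chosen $(w,1)$. For $l<k-1$, the state $(w,l)$ leads to $(w,l+1)$. The state $(w,k-1)$ leads to $(w',\pm)$ with probability $(1\pm\Xi_{ww'})/(2M)$, where $\Xi\in[-1,1]^{M\times M}$. Terminal states lead to the absorbing state. Neither $D$ nor the law of the outputs depends on $\Xi$.

A *profile* of $w$ at time $t$ is given by times $1\le t_0<\dots<t_k=t$. It is the sequence $f$ equal to $bw_l$ on $(t_{l-1},t_l]$ and to $0$ up to $t_0$. Let $\Lambda_t=2^tZ_{[1,t]}$, and define

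$$x_t(w)=\tau^{-k}\sum_f\prod_{u\le t}(1+f_uY_u),\qquad \sigma_t=\frac{(\varepsilon\tau)^k(1-\varepsilon)^{t-1-k}}{M^2\Lambda_t},$$

where $f$ ranges over the profiles of $w$. Summing over paths gives

$$\pi_t(w',+)-\pi_t(w',-)=\sigma_t\,(x_t\Xi)_{w'} . \tag{8}$$

We show that the vectors $x_t$ are robustly independent, beginning with a Gaussian analogue. Call a profile *short* if $t_0\ge t-J$. For $\xi$ indexed by $(t-J,t]$, let $\tilde x(\xi)$ have entries

$$\tilde x_w(\xi)=\tau^{-k}\sum_{f\text{ short}}\exp\big(\langle f,\xi\rangle-|f|^2/2\big).$$

*Lemma 5.1:* Let $\xi$ be standard normal, and let $\gamma=k^{-Ck^2}$ for a large absolute constant $C$. Uniformly over unit vectors $\psi\in\mathbb R^M$, with probability $1-o(1)$,

$$|\langle\psi,\tilde x(\xi)\rangle|\ge\gamma\qquad\text{and}\qquad|\tilde x(\xi)|\le1/\gamma .$$

*Proof:* We make one coordinate dominate by adding a large drift to $\xi$. We then remove the drift by analyticity.

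Call $\xi$ *regular* if $|\sum_{u\in I}\xi_u|\le14\sqrt{(|I|+\tau)\log k}$ for every interval $I$. This has probability $1-o(1)$. To see this, apply the Gaussian tail bound between multiples of $\tau$, and the maximal inequality inside each of the $k^6$ pieces of length $\tau$. Since $q^2b^2\tau=k$, the Cauchy–Schwarz inequality gives, for regular $\xi$ and short $f$,

$$|\langle f,\xi\rangle|\le14\sqrt{k\log k}\,(|f|+k). \tag{9}$$

Choose $w$ with $|\psi_w|\ge M^{-1/2}$. Let $\varphi$ be the profile of $w$ whose $k$ pieces all have length $\tau$. Then $k^{1.6}\le|\varphi|^2\le k^2$. For every word $w'$,

$$\tilde x_{w'}(\xi+\varphi)=e^{|\varphi|^2/2}\tau^{-k}\sum_{f\text{ short}}\exp\big(\langle f,\xi\rangle-|f-\varphi|^2/2\big).$$

For regular $\xi$ and large $k$, (9) gives $|\langle f,\xi\rangle|\le|f-\varphi|^2/4+k^{1.55}$.

Take $w'=w$. Moving each of $t_0,\dots,t_{k-1}$ by at most $\tau/k^2$ gives at least $(\tau/k^2)^k$ profiles with $|f-\varphi|^2\le1$. Hence

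$$\tilde x_w(\xi+\varphi)\ge\exp\big(|\varphi|^2/2-2k^{1.55}\big).$$

Take $w'\ne w$. By (S), each profile $f$ of $w'$ differs from $\varphi$ by at least $b$ throughout at least $k/2$ pieces of $\varphi$. So $|f-\varphi|^2\ge k^{1.6}/2$. There are at most $J^k$ short profiles, and hence

$$\tilde x_{w'}(\xi+\varphi)\le\exp\big(|\varphi|^2/2-k^{1.6}/8+2k^{1.55}\big).$$

Since $M\le k^k$, these bounds give $|\langle\psi,\tilde x(\xi+\varphi)\rangle|\ge1$.

For complex $|z|\le10$, (9) bounds the real part of each exponent in $\tilde x(\xi+z\varphi)$ by $k^2+11k|f|-|f|^2/2\le62k^2$. So $|\tilde x(\xi+z\varphi)|\le e^{63k^2}$. The case $z=0$ is the second assertion.

Write $\xi=\xi^\perp+\zeta\varphi$, where $\zeta\sim N(0,|\varphi|^{-2})$ is independent of $\xi^\perp$. The density of $\zeta$ is at most $k$, and $|\zeta|\le1$ with probability $1-o(1)$. Consider the entire function $F(z)=\sum_{w'}\psi_{w'}\tilde x_{w'}(\xi^\perp+z\varphi)$. We have shown that, with probability $1-o(1)$,

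$$\max_{|z|\le2}|F|\ge1,\qquad\max_{|z|\le9}|F|\le e^{63k^2}.$$

This event depends only on $\xi^\perp$. Condition on such a $\xi^\perp$, and take $|z_0|\le2$ with $|F(z_0)|\ge1$.

By Jensen's formula, $F$ has $O(k^2)$ zeros $z_j$ in the disc $|z-z_0|<6$. Divide $F$ by their Blaschke product, and apply Harnack's inequality to the logarithm of the modulus of the quotient. This gives

$$|F(z)|\ge e^{-126k^2}\prod_j\frac{|z-z_j|}9\qquad\text{for }|z-z_0|\le3 .$$

The probability that $\zeta$ lies within $k^{-4}$ of some $z_j$ is $O(1/k)$. Otherwise, if $|\zeta|\le1$, we get $|F(\zeta)|\ge\gamma$. ∎

*Lemma 5.2:* Let $\mathbf H$ be the $M\times M$ matrix with rows $\sigma_tx_t$, for $t=2J,4J,\dots,2MJ$. If $a$ is small, then with probability at least $e^{-1}-o(1)$, the matrix $\mathbf H$ has at least $M/4$ singular values of size at least $\gamma^6$.

*Proof:* With probability $e^{-1}-o(1)$, the chain stays in its starting state up to time $T$. On this event the outputs are fair coin tosses. It thus suffices to prove that the conclusion has probability $1-o(1)$ for fair tosses.

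By the strong approximation theorem [19], we can couple the tosses with independent standard normals $\xi_u$ so that $\max_{t\le T}|\sum_{u\le t}(Y_u-\xi_u)|=O(\log T)$ with probability $1-o(1)$.

The vectors $\tilde x$ at the $M$ chosen times are independent. Call one *good* if it has norm at most $1/\gamma$ and distance at least $\gamma$ from the span of the earlier ones. Apply Lemma 5.1 with $\psi$ normal to that span. By Markov's inequality, there are $M'\ge M/2$ good vectors with probability $1-o(1)$.

The matrix of good vectors has $M'$ singular values. Their product is at least $\gamma^{M'}$, and each is at most $\sqrt M/\gamma\le\gamma^{-2}$. So at least $M'/2\ge M/4$ of them are at least $\gamma^4$.

We now compare $x_t$ with $\tilde x$. For every profile,

$$\log\prod_u(1+f_uY_u)=\langle f,Y\rangle-|f|^2/2+O(Tq^3b^3),\qquad \langle f,Y-\xi\rangle=O(kqb\log T).$$

Both errors are $T^{-1/2+o(1)}$. Hence the short profiles contribute $\tilde x_w(1+T^{-1/2+o(1)}O(1))$ to $x_t(w)$.

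For the other profiles, Hoeffding's inequality gives $|\sum_IY_u|\le3\sqrt{|I|\log T}$ for all $I$, with probability $1-o(1)$. Then $\langle f,Y\rangle\le3k^2|f|$, while $|f|^2\ge b^2J\ge k^6$. There are at most $T^k\le e^{k^4}$ such profiles, so they contribute at most $e^{-k^5}$.

On the good rows, the two matrices thus differ in spectral norm by at most $\gamma^{-2}T^{-1/3}+Me^{-k^5}$. Since $\gamma\ge\varepsilon^{Ca}$, this is at most $\gamma^4/2$ for small $a$.

Finally, $\Lambda_t$ is a mean-one martingale under fair tosses, so $\max_t\Lambda_t\le k$ with probability at least $1-1/k$. As $\varepsilon\tau\ge1/(3Mk^6)$, this gives $\sigma_t\ge\gamma$. Scaling the rows by $\sigma_t$ therefore loses at most a factor $\gamma$ in each singular value. Adding the remaining rows cannot decrease any of them. ∎

*Proof of Theorem 2:* Take $a$ so small that $\gamma^{-6}\sqrt M\,\varepsilon^r=o(1/M)$. Choose $c_r$ with $\mathcal L^{c_r}\le M/8$.

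For a), take $\Xi$ to be the identity. By (8), a subspace within $\varepsilon^r$ of all the $\pi_t$ yields a matrix within $\sqrt M\varepsilon^r<\gamma^6$ of $\mathbf H$ in spectral norm, of rank at most the dimension of the subspace. On the event of Lemma 5.2, this dimension is at least $M/4$.

For b), we use Gaussian conditioning, as in other query lower bounds [20]. Give $\Xi$ independent $N(0,M^{-2})$ entries. They all lie in $[-1,1]$ with probability $1-o(1)$, and otherwise we answer the queries by the same formulas. Each product with $E$ can be answered from one product with $\Xi$.

Fix the random choices of the algorithm, and fix outputs satisfying the conclusion of Lemma 5.2. Both are independent of $\Xi$. Suppose that fewer than $M/8$ products are made.

The span of the leading $\lceil M/4\rceil$ right singular vectors of $\mathbf H$ contains a unit row vector $y$ orthogonal to all left queries to $\Xi$. Choose also a unit vector $v$ orthogonal to all right queries. The functional $\Xi\mapsto y\Xi v$ is orthogonal to every measured functional. Given the answers, $y\Xi v$ is therefore still $N(0,M^{-2})$.

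On the other hand, $y=y'\mathbf H$ with $|y'|\le\gamma^{-6}$. By (8), a correct output determines $y\Xi v$ within $\gamma^{-6}\sqrt M\varepsilon^r=o(1/M)$. This has conditional probability $o(1)$. The average success probability is thus at most $1-e^{-1}+o(1)<3/4$, a contradiction. ∎

## VI. CONCLUSION

For nearly completely decomposable HMMs with bounded, uniformly mixing superstates and regular outputs, the filter splits into two parts. A fast recursion has order independent of the number of states, and a slow update is needed at nearly the jump rate $\varepsilon$. Over the horizon $1/\varepsilon$ and for any accuracy $\varepsilon^r$, the worst-case linear dimension and the worst-case number of coupling products are both

$$\exp\Theta\Big(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big).$$

The results are asymptotic, in exact arithmetic, and the cost is amortized. The constants in the exponents are large, so we make no claim of practical speed. The lower bound concerns dimension and black-box products over the horizon $1/\varepsilon$, and does not bound general arithmetic cost. Superstates of growing size, and superstates that mix slowly, remain open.
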